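\documentclass[aps,pra,onecolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\RGV}{R_{\mathrm{GV}}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}
\title{Mixed-dimensional quantum codes beyond the Gilbert--Varshamov rate: An exponential gain from impurity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gonz\'alez-Lociga and Ball found that a mixed-dimensional quantum code attaining the Singleton bound may be forced to be impure. The gap behind their observation is at most a factor of the largest local dimension, so it does not affect asymptotic rates. We show that impurity gives an exponential gain over the Gilbert--Varshamov (GV) bound for the dimensional distance. Fix any $q\ge3$ and consider long systems of qubits and $q$-level parties, with a fixed positive fraction of qubits not exceeding one half. At all sufficiently low rates there are impure codes strictly above the GV rate. The gain comes from an inner stabilizer code that lowers a coset enumerator. We prove that such an inner code exists if and only if, for some $d$, a typical error affects more than a fraction $(d-1)/2d$ of the $d$-level parties. No homogeneous system meets this condition at a non-negative GV rate. For qubits placed among large qudits, in a suitable range of distances, we lower the loss per qubit from the GV value of $0.807$ bits to $0.682$ bits, and we prove that it cannot fall below $0.1$. Finally, for a family of systems with dimensions $2$ and $256$, pure stabilizer codes cannot match our rate unless additive quaternary codes beat the classical GV rate.
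\end{abstract}
\maketitle

\section{Introduction}

When the parties of a quantum system have different dimensions, an error on a large party is a more serious event than an error on a qubit. Ball and Zhang \cite{BZ} account for this with the dimensional weight, the product of the dimensions on which an error acts. Gonz\'alez-Lociga and Ball \cite{GB} developed the enumerator theory of the resulting codes and proved Hamming, Singleton and linear programming bounds. Constructions over mixed alphabets are given in \cite{WYFO,BZ,DG}.

One finding of \cite{GB} is that pure codes obey a stronger Singleton bound than general codes, and that paper closes by asking what this forced impurity implies for maximum distance separable codes. Whenever the pure bound is at least one, however, the two bounds differ by at most a factor of the largest local dimension (Remark \ref{rem:gap}). For long codes over a fixed set of dimensions, this leaves open whether impurity is worth more than a constant factor.

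The benchmark for long codes is the Gilbert--Varshamov (GV) bound \cite{EM,CRSS,FM}, which divides the dimension of the space by the number of errors to be detected. For homogeneous systems, Yuan and Zhu recently improved it by a factor linear in the length \cite{YZ}, and algebraic geometry codes improve the rate when the local dimension is large \cite{FLX}. Impurity is known to help in other problems. Shor and Smolin exceeded the hashing rate for stochastic noise by placing a degenerate inner code under a random outer code \cite{SS,DSS}, and impure locally recoverable codes can violate the corresponding pure bounds \cite{GHMM}. On the other hand, impure homogeneous codes cannot violate the Hamming bound \cite{ZC}. We are not aware of an earlier case in which impurity improves the GV rate, for either the ordinary or the dimensional distance.

In this work, we show that the Shor--Smolin idea does improve the GV rate in mixed dimensions, already for equal numbers of qubits and qutrits. The reason is that qubit errors are cheap in dimensional weight. A typical error of a given weight therefore affects the qubits more densely than it could in a homogeneous code at the GV bound. At such densities, one stabilizer can identify enough pairs of errors to more than repay the dimension it removes.

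Our central result, Theorem \ref{thm:threshold}, locates the critical density exactly. A stabilizer group of any size can lower the relevant enumerator only if the density on the $d$-level parties exceeds $(d-1)/2d$ for some $d$. Above that density a single generator is enough. We deduce an exponential gain over the GV bound in Theorem \ref{thm:rate} and Corollary \ref{cor:qubits}. These are existence results. They do not separate impure codes from all pure codes, since the GV bound is not known to be optimal for pure codes. For stabilizer codes we prove a separation conditional on the classical quaternary GV rate being optimal.

The paper has the following structure. Section \ref{sec:def} introduces coset enumerators, and Section \ref{sec:gv} turns them into an existence bound valid in all dimensions. Section \ref{sec:threshold} proves the threshold theorem. Section \ref{sec:bounds} derives the bounds on codes.

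\section{Mixed-dimensional codes and coset enumerators}\label{sec:def}

Let $\mathbb H=\bigotimes_{i=1}^n\mathbb C^{D_i}$ with all $D_i\ge2$, and let $N=\dim\mathbb H$. Logarithms are to base $2$. The tensor products $E_e$ of Weyl operators $X^aZ^b$ form an operator basis labelled by the group $G=\prod_i\mathbb Z_{D_i}^2$. They satisfy
\[
E_eE_t=\chi(e,t)E_tE_e,
\]
where $\chi$ is a non-degenerate bicharacter that factors over the parties. For $e\in G$, we write $|e|$ for the number of non-zero components and $w(e)=\prod_{i:\,e_i\ne0}D_i$ for the \textit{dimensional weight}.

A subspace of dimension $K$ with projector $\Pi$ is a \textit{code of dimensional distance at least $D$} if it satisfies the Knill--Laflamme conditions \cite{KL,BZ}
\begin{equation}\label{eq:KL}
\Pi E_e\Pi=c_e\Pi\qquad\text{whenever } w(e)<D.
\end{equation}
It is \textit{pure} if $c_e=0$ for all such $e\neq0$, and \textit{impure} otherwise. By linearity, these notions are the same for every product error basis.

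\begin{remark}\label{rem:gap}
Let $\sigma$ be the largest dimension of a subsystem that is less than $D$. The pure Singleton bound of \cite{GB} is $K\le N/\sigma^2$. The general one is $K\le N/(\sigma_1\sigma_2)$ for any two disjoint subsystems of dimensions $\sigma_1,\sigma_2<D$. Suppose $N\ge\sigma^2$. Take $\sigma_1=\sigma$, and build the second subsystem by adding parties for as long as its dimension stays at most $\sigma$. This gives $\sigma_2>\sigma/\max_iD_i$, so the two bounds differ by a factor of at most $\max_iD_i$.
\end{remark}

A \textit{stabilizer group} is a subgroup $S\le G$ on which $\chi$ is trivial. Put $S^\perp=\{e:\chi(e,s)=1\text{ for all }s\in S\}$. The operators $E_s$ with $s\in S$ have $|S|$ joint eigenspaces, which the Weyl operators permute transitively. Each therefore has dimension $N/|S|$, and we call any one of them the \textit{inner code}.

\begin{definition}
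For a coset $c\in S^\perp/S$, let $w(c)=\min_{e\in c}w(e)$. The coset enumerator of $S$ at $\lambda>0$ is
\[
\Z_S(\lambda)=|S|\sum_{c\in S^\perp/S}w(c)^{-\lambda}.
\]
\end{definition}

The dual Shor--Laflamme enumerator counts every element of $S^\perp$, whereas $\Z_S$ counts each coset once. It is multiplicative under direct products of stabilizer groups on disjoint sets of parties. For the trivial group it is
\begin{equation}\label{eq:Z0}
\Z_0(\lambda)=\prod_{i=1}^n\bigl(1+(D_i^2-1)D_i^{-\lambda}\bigr).
\end{equation}

\begin{example}\label{ex:422}
On four qubits, let $S$ be generated by $XXXX$ and $ZZZZ$. The group $S^\perp$ has $64$ elements and none with $|e|=1$. Its $18$ elements with $|e|=2$ lie in pairs in $9$ cosets, and its $24$ elements with $|e|=3$ fill the remaining $6$ non-trivial cosets. With $z=2^{-\lambda}$,
\[
\Z_S=4(1+9z^2+6z^3),\qquad \Z_0=(1+3z)^4 .
\]
At $\lambda=2$ we obtain $\Z_S=53/8=6.625$, while $\Z_0=(7/4)^4>9.37$.
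\end{example}

\section{The mixed-dimensional Gilbert--Varshamov bound}\label{sec:gv}

On parties of coprime dimensions, every stabilizer group splits into independent factors, so the usual random stabilizer argument does not reach the GV bound. We use instead a general lemma on scalar compressions. Knill, Laflamme and Viola \cite{KLV} proved it with roughly $M^2$ in place of $M$, and Weaver \cite{Weaver} conjectured a linear dependence on $M$. Liu \cite{Liu} settled the case $K=2$ by finding variations of a candidate code that together rule out a positive minimum. The proof below follows that strategy. We need the lemma only as a tool and claim no priority for it.

\begin{lemma}\label{lem:compression}
Let $\mathcal V$ be an $M$-dimensional space of operators on a finite-dimensional Hilbert space $W$, containing the identity and closed under adjoints. If $MK<\dim W$, there is a $K$-dimensional subspace on which every element of $\mathcal V$ compresses to a scalar.
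\end{lemma}

\begin{proof}
Let $H_1,\dots,H_M$ be a Hermitian basis of $\mathcal V$. For orthonormal vectors $v_1,\dots,v_K$, let $C_j$ be the $K\times K$ matrix with entries $\langle v_a|H_j|v_b\rangle$, and let $B_j$ be its traceless part. By compactness, we can choose the vectors to minimize $f=\sum_j\Tr B_j^2$.

Since $MK<\dim W$, some unit vector $u$ is orthogonal to all the $H_jv_b$, and hence to all the $v_b$. Fix $a$ and replace $v_a$ by $\sqrt{1-\tau}\,v_a+\sqrt\tau\,u$, where $0\le\tau\le1$. The vectors remain orthonormal. The off-diagonal entries in row and column $a$ of $C_j$ are multiplied by $\sqrt{1-\tau}$. The entry $(a,a)$ becomes $(1-\tau)(C_j)_{aa}+\tau h_j$, where $h_j=\langle u|H_j|u\rangle$. If $P_a$ denotes the $a$-th diagonal matrix unit, the right derivative of $f$ at $\tau=0$ is
\[
f_a'=2\sum_j\Tr\Bigl[B_j\Bigl(h_jP_a-\tfrac12(P_aC_j+C_jP_a)\Bigr)\Bigr].
\]
Minimality gives $f'_a\ge0$ for each $a$. Summing over $a$ and using $\Tr B_j=0$ yields
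\[
0\le\sum_af_a'=2\sum_j\Tr\bigl[B_j(h_jI-C_j)\bigr]=-2f .
\]
Hence $f=0$, and every $C_j$ is scalar.
\end{proof}

\begin{proposition}\label{prop:gv}
Let $S$ be a stabilizer group, $\lambda>0$ and $D>1$. For every positive integer
\[
K<\frac{N}{D^\lambda\,\Z_S(\lambda)},
\]
the inner code of $S$ contains a code of dimension $K$ and dimensional distance at least $D$.
\end{proposition}

\begin{proof}
Let $W$ be the inner code and $P$ its projector. Then $PE_eP=0$ for $e\notin S^\perp$, and $PE_{e+s}P$ is a multiple of $PE_eP$ for $s\in S$. The operators $PE_eP$ with $w(e)<D$ therefore span a space of dimension
\begin{equation}\label{eq:count}
M\le\#\{c\in S^\perp/S: w(c)<D\}\le D^\lambda\,\Z_S(\lambda)/|S| .
\end{equation}
This space contains the identity of $W$, and it is closed under adjoints because $w(-e)=w(e)$. Since $MK<N/|S|=\dim W$, Lemma \ref{lem:compression} applies.
\end{proof}

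We now fix the asymptotic setting.

\begin{notation}\label{not:asym}
Let $\mathbb D$ be a finite set of local dimensions. We consider systems with $n\to\infty$ in which the fraction of parties of dimension $d\in\mathbb D$ tends to $\alpha_d>0$, where $\sum_d\alpha_d=1$.
\begin{itemize}
\item $R(\delta)=\liminf\frac1n\log K_n$, where $K_n$ is the largest dimension of a code of dimensional distance at least $2^{\delta n}$.
\item $\RGV(\delta)=\lim\frac1n\log(N/V_n)$, where $V_n=\#\{e:w(e)<2^{\delta n}\}$.
\item $h_d(p)=-p\log p-(1-p)\log(1-p)+p\log(d^2-1)$.
\item For $\lambda>0$, we put $y_d=(d^2-1)d^{-\lambda}$, $\;p_d=y_d/(1+y_d)$ and $\delta(\lambda)=\sum_d\alpha_dp_d\log d$.
\end{itemize}
The function $\delta(\lambda)$ is continuous and strictly decreasing, so $\lambda$ serves as a parameter for the distance.
\end{notation}

\begin{lemma}\label{lem:rate}
For $\delta=\delta(\lambda)$,
\begin{equation}\label{eq:RGV}
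\RGV(\delta)=\sum_d\alpha_d\bigl(\log d-\log(1+y_d)\bigr)-\lambda\delta=\sum_d\alpha_d\bigl(\log d-h_d(p_d)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The two expressions agree because
\begin{equation}\label{eq:h}
h_d(p_d)=\log(1+y_d)+\lambda p_d\log d .
\end{equation}
The inequality $V_n\le2^{\lambda\delta n}\Z_0(\lambda)$ and Eq.~\eqref{eq:Z0} bound the rate from below. For the other direction, fix a small $\eta>0$. Consider the errors that affect a fraction $p_d-\eta$, rounded down, of the $d$-level parties for every $d$. For large $n$ they satisfy $w(e)<2^{\delta n}$. By Stirling's formula, the logarithm of their number is $n\sum_d\alpha_dh_d(p_d-\eta)+o(n)$. Letting $\eta\to0$ finishes the proof.
\end{proof}

Thus $p_d$ is the fraction of $d$-level parties affected by a typical error that the code must detect. Proposition \ref{prop:gv} with trivial $S$ gives $R\ge\RGV$. To do better, we look for groups with $\Z_S(\lambda)<\Z_0(\lambda)$.

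\section{The impurity threshold}\label{sec:threshold}

We first prove two lemmas, one for each side of the threshold. Both use the same character sums. Fix $\lambda$, put $g(e)=w(e)^{-\lambda/2}$, and define
\[
\Phi(s,t)=\sum_{e\in G}\chi(e,t)\,g(e)\,g(e+s).
\]
This function factors over the parties. Orthogonality of characters gives
\begin{equation}\label{eq:indicator}
\sum_{t\in S}\chi(e,t)=\begin{cases}|S|,&e\in S^\perp,\\0,&e\notin S^\perp.\end{cases}
\end{equation}

Consider a single party of dimension $d$, and let $r=d^{-\lambda/2}$. For $s\neq0$, the product $g(e)g(e+s)$ equals $r$ at $e=0$ and $e=-s$, and equals $r^2$ elsewhere. Hence, for non-zero $s$ and $t$,
\begin{equation}\label{eq:local}
\begin{aligned}
\Phi(0,0)&=1+(d^2-1)r^2,&\qquad \Phi(0,t)&=1-r^2,\\
\Phi(s,0)&=2r+(d^2-2)r^2,& \Phi(s,t)&=r(1-r)\bigl(1+\chi(-s,t)\bigr).
\end{aligned}
\end{equation}
In particular,
\begin{equation}\label{eq:sign}
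\Phi(s,0)-\Phi(0,t)=d^2r^2-(1-r)^2,
\end{equation}
which is positive exactly when $r>1/(d+1)$, that is, when $d^\lambda<(d+1)^2$.

\begin{lemma}\label{lem:above}
Suppose $d^\lambda<(d+1)^2$. On $\ell$ parties of dimension $d$, let $S$ be generated by the label $s$ of $Z^{\otimes\ell}$. Then $\Z_S(\lambda)<\Z_0(\lambda)$ for all sufficiently large even $\ell$.
\end{lemma}

\begin{proof}
For $A\subseteq G$, write $\mu(A)=\sum_{e\in A}g(e)^2$. The group $S$ has order $d$, and its non-zero elements have no zero component. Eqs.~\eqref{eq:indicator} and \eqref{eq:local} give
\[
d\,\mu(S^\perp)=\sum_{t\in S}\Phi(0,t)=\Z_0+(d-1)(1-r^2)^\ell .
\]
Choose one representative of least weight in each coset of $S$ in $S^\perp$, and let $U$ be the set of all other elements of $S^\perp$. Then
\begin{equation}\label{eq:balance}
\Z_S=\Z_0+(d-1)(1-r^2)^\ell-d\,\mu(U).
\end{equation}

To bound $\mu(U)$ from below, consider the set $T=\{e\in G:|e+s|=|e|\}$. If $e\in T\cap S^\perp$ is a representative, then $e+s$ lies in $U$ and has the same weight. All other elements of $T\cap S^\perp$ lie in $U$ themselves. Therefore $\mu(T\cap S^\perp)\le2\mu(U)$.

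On $T$ we have $g(e)^2=g(e)g(e+s)$. Using Eq.~\eqref{eq:indicator} and writing the indicator of $T$ as an integral, we obtain
\[
d\,\mu(T\cap S^\perp)=\sum_{t\in S}\int_0^{2\pi}\sum_{e\in G}\chi(e,t)\,g(e)g(e+s)\exp\bigl(i\theta(|e+s|-|e|)\bigr)\frac{d\theta}{2\pi}.
\]
The inner sum factors over the parties. On party $j$, the labels $0$ and $-s_j$ commute with $t_j$ and together contribute $2r\cos\theta$. The other labels contribute $(d^2-2)r^2$ if $t=0$, and $-2r^2$ if $t\ne0$. Hence
\[
d\,\mu(T\cap S^\perp)=I_\ell+(d-1)\int_0^{2\pi}(2r\cos\theta-2r^2)^\ell\frac{d\theta}{2\pi},
\qquad
I_\ell=\int_0^{2\pi}\bigl(2r\cos\theta+(d^2-2)r^2\bigr)^\ell\frac{d\theta}{2\pi}.
\]
For even $\ell$ both integrands are non-negative, so Eq.~\eqref{eq:balance} gives
\[
\Z_S\le\Z_0+(d-1)(1-r^2)^\ell-\tfrac12I_\ell .
\]
As $\ell\to\infty$ through even values, $I_\ell^{1/\ell}$ tends to the supremum norm $2r+(d^2-2)r^2$. By Eq.~\eqref{eq:sign}, this limit exceeds $1-r^2$, which proves the claim.
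\end{proof}

One might expect larger stabilizer groups to work at lower error densities. The next lemma shows that they do not.

\begin{lemma}\label{lem:below}
Suppose $D_i^\lambda\ge(D_i+1)^2$ for every party $i$. Then $\Z_S(\lambda)\ge\Z_0(\lambda)$ for every stabilizer group $S$.
\end{lemma}

\begin{proof}
For $c\in S^\perp/S$, let $a_c=\sum_{e\in c}g(e)^2$ and $b_c=\bigl(\sum_{e\in c}g(e)\bigr)^2$. The largest value of $g$ on $c$ is $w(c)^{-\lambda/2}$, so $a_c\le w(c)^{-\lambda/2}\sqrt{b_c}$. The Cauchy--Schwarz inequality gives
\[
\Bigl(\sum_ca_c\Bigr)^2\le\Bigl(\sum_cw(c)^{-\lambda}\Bigr)\Bigl(\sum_cb_c\Bigr).
\]
By Eq.~\eqref{eq:indicator},
\[
|S|\sum_ca_c=\sum_{t\in S}\Phi(0,t),\qquad
|S|\sum_cb_c=|S|\sum_{s\in S}\sum_{e\in S^\perp}g(e)g(e+s)=\sum_{s,t\in S}\Phi(s,t).
\]
Both quantities are positive, and so
\[
\Z_S\ge\frac{\sum_{s,t\in S}\Phi(0,s)\Phi(0,t)}{\sum_{s,t\in S}\Phi(s,t)} .
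\]
Since $\Z_0=\Phi(0,0)$, it suffices to prove that
\begin{equation}\label{eq:termwise}
\Phi(0,0)\,|\Phi(s,t)|\le\Phi(0,s)\,\Phi(0,t)\qquad\text{for all }s,t\in G.
\end{equation}

Both sides are products of non-negative factors, so we may consider a single party, for which $d^2r^2\le(1-r)^2$. If $s=0$, there is equality. If $s\ne0$ and $t=0$, the claim follows from Eq.~\eqref{eq:sign}. If both are non-zero, then $\Phi(0,0)\le1-r^2+(1-r)^2=2(1-r)$ and $|\Phi(s,t)|\le2r(1-r)$. The left side of Eq.~\eqref{eq:termwise} is then at most
\[
4r(1-r)^2\le(1+r)^2(1-r)^2=\Phi(0,s)\Phi(0,t),
\]
as required.
\end{proof}

\begin{theorem}\label{thm:threshold}
For a finite set $\mathbb D$ of local dimensions and $\lambda>0$, the following are equivalent.
\begin{enumerate}
\item Some stabilizer group $S$, on finitely many parties with dimensions in $\mathbb D$, has $\Z_S(\lambda)<\Z_0(\lambda)$.
\item $d^\lambda<(d+1)^2$ for some $d\in\mathbb D$.
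\item $p_d>\frac{d-1}{2d}$ for some $d\in\mathbb D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas \ref{lem:above} and \ref{lem:below} show that the first two statements are equivalent. The last two both say that $y_d>(d-1)/(d+1)$ for some $d$.
\end{proof}

\begin{remark}\label{rem:homogeneous}
Homogeneous systems never reach the threshold at a non-negative GV rate. By Eq.~\eqref{eq:h},
\begin{equation}\label{eq:critical}
\log d-h_d\Bigl(\frac{d-1}{2d}\Bigr)=\frac{\log(d+1)}{d}-1<0 .
\end{equation}
The function $h_d$ is increasing on $[0,1-d^{-2}]$, an interval that contains $p_d$. So for $\mathbb D=\{d\}$, the condition $\RGV\ge0$ forces $p_d<(d-1)/2d$. In a mixed system, the positive terms of the larger parties in Eq.~\eqref{eq:RGV} can compensate for this deficit.
\end{remark}

\section{Bounds on mixed-dimensional codes}\label{sec:bounds}

\subsection{Rates above the Gilbert--Varshamov bound}

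\begin{theorem}\label{thm:rate}
In the setting of Notation \ref{not:asym}, let $\delta=\delta(\lambda)$. Suppose that $\RGV(\delta)\ge0$ and that $d^\lambda<(d+1)^2$ for some $d\in\mathbb D$. Then there is $\varepsilon>0$ such that, for all $\delta'>0$,
\begin{equation}\label{eq:gain}
R(\delta')\ge\RGV(\delta)+\varepsilon-\lambda(\delta'-\delta).
\end{equation}
In particular $R(\delta)>\RGV(\delta)$. Whenever the right side of Eq.~\eqref{eq:gain} is positive, it is achieved by impure codes.
\end{theorem}

\begin{proof}
Fix a block of $\ell$ parties and a group on it as in Lemma \ref{lem:above}, and let $\gamma>1$ be the ratio $\Z_0/\Z_S$ for this block. Divide the $d$-level parties of the long system into $\alpha_dn/\ell+o(n)$ blocks, leaving fewer than $\ell$ of them over. Let $S_n$ be the product of the groups on these blocks. By multiplicativity,
\[
\Z_{S_n}(\lambda)=2^{-\varepsilon n+o(n)}\,\Z_0(\lambda),\qquad\varepsilon=\frac{\alpha_d}{\ell}\log\gamma>0 .
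\]
Proposition \ref{prop:gv} with $D=2^{\delta'n}$ and Lemma \ref{lem:rate} now give Eq.~\eqref{eq:gain} when its right side is positive. Otherwise the inequality is trivial. The operator $Z^{\otimes\ell}$ on any block acts on the resulting code as a phase. Its dimensional weight $d^\ell$ is less than $D$ for large $n$, so the code is impure.
\end{proof}

\begin{corollary}\label{cor:qubits}
Let $\mathbb D=\{2,q\}$ with $q\ge3$, and let $0<\alpha_2\le1/2$. Put $\delta_c=\delta(\log9)$, and let $\delta_0$ be the zero of $\RGV$. Then $\delta_c<\delta_0$, and impure codes achieve
\[
R(\delta)>\RGV(\delta)\qquad\text{for all }\delta\in(\delta_c,\delta_0].
\]
Moreover, $R(\delta')>0$ for some $\delta'>\delta_0$.
\end{corollary}

\begin{proof}
The qubits meet the threshold condition for $\lambda<\lambda_c=\log9<3.17$. We evaluate Eq.~\eqref{eq:RGV} at $\lambda_c$. By Eq.~\eqref{eq:critical}, the qubit term is
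\[
1-h_2(1/4)=\tfrac12\log3-1>-0.21 .
\]
Next, $y_q<1/4$. For $q=3$ this follows from $3^{\lambda_c}>32$, and for $q\ge4$ it follows from $y_q<q^{2-\lambda_c}<1/q$. Hence $p_q<1/5$, and Eq.~\eqref{eq:h} gives
\[
\log q-h_q(p_q)>\Bigl(1-\frac{\lambda_c}5\Bigr)\log3-\log\frac54>0.25 .
\]
Since $\alpha_2\le\alpha_q$, we conclude that $\RGV(\delta_c)>0$.

As $\lambda$ decreases to $0$, the rate $\RGV(\delta(\lambda))$ decreases strictly and continuously to $-\sum_d\alpha_d\log d$. It therefore vanishes at a unique $\lambda_0\in(0,\lambda_c)$. Theorem \ref{thm:rate} applies for all $\lambda\in[\lambda_0,\lambda_c)$. The last claim is Eq.~\eqref{eq:gain} at $\lambda_0$, with $\delta'$ slightly larger than $\delta_0$.
\end{proof}

\begin{example}
For equal numbers of qubits and qutrits, $\delta_c\approx0.281$ and $\delta_0\approx0.292$. This interval is close to the threshold, so the blocks are long and the gain that we prove is extremely small.

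With larger qudits the gain is substantial. Let one third of the parties be qubits and the rest have dimension $8$. At $\lambda=2.4$ we have $\delta\approx0.721$ and $\RGV\approx0.044$. The group of Example \ref{ex:422} has $\log(\Z_0/\Z_S)>0.149$. Using it in the proof of Theorem \ref{thm:rate} gives $\varepsilon>0.149/12$, and so $R(\delta)>0.056$.
\end{example}

\subsection{Qubits among large qudits}

Up to factors depending on the largest local dimension, both Singleton bounds of \cite{GB} allow $K\approx N/D^2$. We now bound from both sides how much each qubit subtracts from this value. The upper bound on $K$ uses the polynomial method of Ashikhmin and Litsyn \cite{AL}.

\begin{theorem}\label{thm:cost}
Let $\mathbb H$ consist of $m$ qubits and $n'$ parties of dimension $q$, and let $D>1$.
\begin{enumerate}
\item If $4$ divides $m$, a code of dimensional distance at least $D$ exists for every positive integer
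\[
K\le\frac{N}{D^2}\,2^{-0.682m-n'} .
\]
\item If $14$ divides $m$ and $2^{m/7}<D\le q^{n'/2}$, every code of dimensional distance at least $D$, pure or not, satisfies
\[
K\le\frac{N}{D^2}\,q^2\,2^{-0.1m}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, take $m/4$ copies of the group in Example \ref{ex:422} and $\lambda=2$. Each party of dimension $q$ contributes a factor $2-q^{-2}<2$ to $\Z_S$. Since $\frac14\log(53/8)<0.682$, Proposition \ref{prop:gv} gives the claim.

For the second part, let $A(e)=|\Tr(E_e\Pi)|^2$ and $B(e)=\Tr(E_e\Pi E_e^\dagger\Pi)$. Expanding $\Pi$ in the Weyl basis gives the MacWilliams identity $B(e)=N^{-1}\sum_t\chi(e,t)A(t)$. By Eq.~\eqref{eq:KL}, $A(e)=KB(e)$ when $w(e)<D$.

Let $\varphi\ge0$ be supported on such errors, with $\varphi(0)>0$. Suppose that its transform $\hat\varphi(t)=\sum_e\chi(e,t)\varphi(e)$ satisfies $\hat\varphi\ge\kappa\varphi$ everywhere. Then
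\[
\sum_e\varphi(e)A(e)=\frac KN\sum_t\hat\varphi(t)A(t)\ge\frac{\kappa K}N\sum_t\varphi(t)A(t),
\]
and so $K\le N/\kappa$.

Put $b=m/14$, and let $u\ge0$ be the largest integer with $4^bq^u<D$. The hypotheses ensure that $u$ exists and that $2u\le n'$. We build $\varphi$ as a product of $b+1$ factors.

On each block of $14$ qubits, take the number of ways to write $e$ as an ordered sum of two labels with at most one non-zero component each. This is $43$, $4$ and $2$ for $|e|=0,1,2$, and zero otherwise. Its transform is $(43-4|e|)^2$, which is everywhere at least $43$ times the function.

On the parties of dimension $q$, choose disjoint sets $T_1,T_2$ of size $u$, and take the number of indices $j$ for which the support of $e$ lies in $T_j$. Its transform is $q^{2u}$ times the number of $j$ for which the support avoids $T_j$. This is at least $q^{2u}$ times the function.

The product is supported on errors with $w(e)\le4^bq^u<D$, and it has $\kappa=43^bq^{2u}$. Since $4^bq^{u+1}\ge D$, we obtain $K\le(N/D^2)\,q^2(16/43)^b$. Finally, $\log(43/16)>1.4$.
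\end{proof}

For comparison, suppose $2^{3m/7}<D\le q^{n'/2}$. Count the errors that affect $\lfloor3m/7\rfloor$ qubits and are otherwise supported on a fixed set of qudits, taken as large as $D$ permits. Since $h_2(3/7)=\log(7/4)+6/7$, the GV quotient is at most
\[
\frac N{D^2}\,q^2\,2^{-m\log(7/4)+o(m)},\qquad\log(7/4)>0.807 .
\]
The term $n'$ in Theorem \ref{thm:cost} is at most $\log N/\log q$. For large $q$, then, a qubit costs $0.807$ bits in the GV bound, while its true cost lies between $0.1$ and $0.682$ bits.

\subsection{Comparison with pure stabilizer codes}

When all dimensions are powers of two, we may regard each party as a group of qubits and speak of binary stabilizer codes. An \textit{additive quaternary code} of length $m$ is a subgroup of $(\mathbb Z_2^2)^m$ with the Hamming distance. At relative distance $3/7$, the classical GV bound guarantees size $2^{(2-h_2(3/7))m+o(m)}$, where $2-h_2(3/7)<47/140$.

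\begin{proposition}\label{prop:pure}
For $k\ge1$, consider $140k$ qubits and $14k$ parties of dimension $256$, and let $D=2^{60k}$.
\begin{enumerate}
\item There is an impure binary stabilizer code of dimensional distance at least $D$ with $K=2^{22k}$.
\item If there is a pure binary stabilizer code of dimensional distance at least $D$ with $K\ge2^{20k}$, then there is an additive quaternary code of length $140k$, distance at least $60k$ and size at least $2^{48k}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $N=2^{252k}$. Let $S$ consist of $35k$ copies of the group in Example \ref{ex:422}, so that $S^\perp/S$ is a binary symplectic space of dimension $364k$. By Eq.~\eqref{eq:count} at $\lambda=2$, the number of cosets with $w(c)<D$ is at most
\[
2^{120k}\,2^{14k}\,(53/32)^{35k}<2^{160k}.
\]
Choose a uniformly random isotropic subspace of dimension $160k$ in $S^\perp/S$. The symplectic group is transitive on non-zero vectors, so a given non-zero coset is orthogonal to this subspace with probability $(2^{204k}-1)/(2^{364k}-1)<2^{-160k}$. For some choice, therefore, no non-zero coset with $w(c)<D$ is orthogonal to it. Adjoining this subspace to $S$ gives a stabilizer with $230k$ independent generators, which proves the first part.

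For the second part, the stabilizer of the pure code has at most $232k$ independent generators. Consider the errors that are supported on the $140k$ qubits and commute with all the generators. Their labels form an additive code of size at least $2^{280k-232k}$. Each of these errors acts unitarily on the code space, so purity requires every non-trivial one to have dimensional weight at least $2^{60k}$.
\end{proof}

Thus, on these systems, impure stabilizer codes have a strictly larger asymptotic rate than pure ones, unless additive quaternary codes beat the classical GV rate at relative distance $3/7$. To our knowledge, no such quaternary codes are known.

\section{Conclusions}

In mixed dimensions, impure codes exceed the GV bound by a factor exponential in the number of parties. This holds at low rates for qubits mixed with at least as many qudits of any fixed dimension $q\ge3$. The coset enumerator that certifies the gain has an exact threshold at error density $(d-1)/2d$, which homogeneous systems cannot reach at a non-negative GV rate.

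Two questions remain. The first is whether impure codes can be separated in rate from all pure codes without an assumption on classical codes. The second concerns the threshold. Theorem \ref{thm:threshold} is a statement about coset enumerators of stabilizer groups, and it is not an upper bound on codes. Lemma \ref{lem:compression} allows any subspace as the inner code, and we do not know whether a non-stabilizer choice can give a gain at lower error densities.

\end{document}
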